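# COVERAGE ERROR AND BARTLETT CORRECTION OF EMPIRICAL LIKELIHOOD INTERVALS FOR A DENSITY IN THE ERRORS-IN-VARIABLES MODEL

Claude

*Autonomous unpublished manuscript*

**SUMMARY**

Song (2011) proved that the empirical likelihood ratio built on the deconvolution kernel density estimator has a $\chi^2$ limit. We replace this limit by a finite-sample, second-order expansion of the coverage probability, with and without a data-driven Bartlett correction. The expansion allows any error distribution and any bounded estimating function with a bounded continuous derivative. Its remainder is small when the standardized bias is small and an explicit effective sample size is large.

Under regularity conditions on the kernel, the bandwidth $h$ and the density, the coverage error for the mean of the estimator has exact order $(nh)^{-1}$ for ordinary smooth errors, and $n^{-1}$ for symmetric super smooth errors of order $\beta>1$. The correction reduces these to $O\{(nh)^{-2}\}$ and $O(n^{-2})$. For the density itself, the squared standardized bias adds to the error, and the correction does not remove it. We also treat error characteristic functions with zeros, and error distributions estimated from a large enough second sample.

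*Keywords and phrases:* Bartlett correction; Coverage error; Deconvolution; Edgeworth expansion; Empirical likelihood.

*AMS Classification:* 62G07, 62G15, 62E20

## 1 Introduction

A limit theorem shows that a confidence interval eventually has the right coverage, but not how large the error is or how to reduce it. For the density of a directly observed variable, both questions have been answered. Hall (1991) and Calonico, Cattaneo and Farrell (2018) derived Edgeworth expansions for kernel estimators. Chen (1996) expanded the coverage of the empirical likelihood interval and studied its Bartlett correction, following the work of DiCiccio, Hall and Romano (1991) on means.

Less is known when the data are a sample $Y_1,\dots,Y_n$ from the model
$$Y=X+u, \tag{1.1}$$
where $X$ has density $f_X$ and the error $u$ is independent of $X$. Let $K$ be a real integrable kernel with $\int K=1$, and put $K_h=h^{-1}K(\cdot/h)$. If the characteristic function $\phi_u$ has no zeros, the deconvolution estimator of $f_X(x)$ (Stefanski and Carroll, 1990) is $\hat f_n=n^{-1}\sum_i\psi(Y_i)$, where
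$$\psi(y)=\frac1{2\pi}\int e^{it(y-x)}\frac{\phi_K(ht)}{\phi_u(t)}\,dt . \tag{1.2}$$
This function satisfies $E\psi(y+u)=K_h(x-y)$, so $\hat f_n$ has mean $K_h*f_X(x)$. The error is called ordinary smooth if $\phi_u$ decays polynomially, and super smooth if it decays exponentially.

Fan (1991) proved asymptotic normality in these two classes, and van Es and Uh (2005) found the limiting variance for super smooth errors of order above one. Song (2011, Theorems 1–4) proved that, for symmetric errors in either class, the empirical likelihood ratio tends to $\chi^2_1$ at the mean of $\hat f_n$, and also at $f_X(x)$ after undersmoothing. Confidence bands were given by Bissantz et al. (2007) and, for an estimated error distribution, by Kato and Sasaki (2018). We know of no published second-order expansion of empirical likelihood coverage in this model.

Such an expansion needs a Cramér-type condition on $\psi(Y)$. The difficulty is that $\psi$ changes shape with $h$, and may have no limiting shape. We show that a quantitative form of the condition follows from a bound on $\psi'$, together with a lower bound on $f_X$ or $f_Y$ over one interval. This leads to a single inequality, Theorem 1, which makes no reference to the tail or the zeros of $\phi_u$. It identifies the leading coverage error and shows that a Bartlett correction removes the part not due to bias.

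Section 2 states this result and its consequences, and Section 3 gives the corresponding expansion for the normal theory interval. Section 4 works out three examples. All proofs are in Section 5.

We write $f_V$ and $\phi_V$ for the density and characteristic function of $V$, and $\Phi$ for the standard normal distribution function. The nominal level is $G(z)=2\Phi(z)-1$, $z>0$. The positive constants $c$ and $C$ may change from line to line.

## 2 Empirical Likelihood Confidence Interval

We allow any real estimating function $\psi$, not only (1.2), subject to one condition.

(A). $\psi$ is continuously differentiable, $M=\sup|\psi|\in(0,\infty)$, and $\sup|\psi'|\le LM/h$ for some $L\ge1$.

If $\psi$ is bounded and has its spectrum in $[-1/h,1/h]$, Bernstein's inequality gives (A) with $L=1$. This covers (1.2) whenever $\phi_K$ vanishes outside $[-1,1]$.

The log empirical likelihood ratio (Owen, 2001) is
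$$l(\theta)=-2\log\sup\Big\{\prod_{i=1}^n np_i:\ p_i\ge0,\ \sum p_i=1,\ \sum p_i\psi(Y_i)=\theta\Big\}.$$
Let $\mu$ and $\sigma^2$ be the mean and variance of $\psi(Y)$, and let $\alpha_j=E\{\psi(Y)-\mu\}^j/\sigma^j$. Define
$$a=\frac{\alpha_4}2-\frac{\alpha_3^2}3,\qquad \tau=\frac{\sqrt n(\mu-\theta)}{\sigma},\qquad N=\frac{n\sigma^2}{M^2}.$$
Thus $\tau=0$ for $\theta=\mu$, and $\tau$ is the standardized bias for $\theta=f_X(x)$. Since $1+\alpha_3^2\le\alpha_4\le4M^2/\sigma^2$, we have $1/2\le a\le 2n/N$.

Let $\hat a$ be $a$ computed from the empirical distribution of the $\psi(Y_i)$, with $\hat a=0$ if they all coincide. The Bartlett corrected ratio is
$$l_B(\theta)=l(\theta)/(1+\hat a/n).$$
The two intervals are $\{\theta:l(\theta)\le z^2\}$ and $\{\theta:l_B(\theta)\le z^2\}$.

Finally, put $K_\psi(y)=E\psi(y+u)$ and $J=[x-h,x+h]$, and let $\bar K_\psi$ be the average of $K_\psi$ over $J$. Define $N_*=\max(N_1,N_2)$, where
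$$N_1=\frac n{M^2}\Big(\inf_Jf_X\Big)\int_J(K_\psi-\bar K_\psi)^2,\qquad N_2=nh\,\sup_I\Big(\inf_If_Y\Big)\Big(\frac{\operatorname{osc}_I\psi}{M}\Big)^3 .$$
The supremum is over compact intervals $I$, and $\operatorname{osc}_I\psi=\max_I\psi-\min_I\psi$.

**Theorem 1.** *Let $u$ have any distribution. Suppose that (A) holds and $N_*>0$. There are an absolute constant $C$, and a constant $c>0$ depending only on $L$, such that $N\ge cN_*$ and, for all $\theta$ and all $z>0$,*
$$\Big|P\{l(\theta)\le z^2\}-G(z)+\Big(\tau^2+\frac an\Big)z\Phi'(z)\Big|\le C\mathcal R, \tag{2.1}$$
$$\Big|P\{l_B(\theta)\le z^2\}-G(z)+\tau^2z\Phi'(z)\Big|\le C\mathcal R, \tag{2.2}$$
*where $\mathcal R=\tau^4+N^{-2}+e^{-cN_*}$.*

In particular, the two coverage errors are $O(\tau^2+N_*^{-1})$ and $O(\tau^2+N_*^{-2})$, with constants depending only on $L$. The two leading terms in (2.1) have the same sign, so no bandwidth makes them cancel. The first-order limit needs neither $\psi'$ nor $N_*$.

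**Corollary 2.1.** *Let $\psi=\psi_n$ be bounded, let $\theta=\theta_n$, and suppose $N\to\infty$. Then $l(\theta)$ converges in distribution to $\chi^2_1$ if and only if $\tau\to0$.*

The next theorem bounds $N_*$ without classifying the error. Put $v_n=n^{-1}\int\psi^2$. For (1.2), this is the usual upper bound on the integrated variance of the estimator.

**Theorem 2.** *Suppose $\phi_K$ vanishes outside $[-1,1]$. There are $\delta_K,C_K>0$, depending only on $K$, for which the following hold.*

*(i) Let $u$ have any distribution. Let $\psi$ be square integrable with spectrum in $[-1/h,1/h]$, and suppose $|K_\psi(y)-K_h(x-y)|\le\delta_K/h$ on $J$. If $f_0=\inf_Jf_X>0$, then*
$$|P\{l(\mu)\le z^2\}-G(z)|\le C_K\frac{v_n}{f_0},\qquad |P\{l_B(\mu)\le z^2\}-G(z)|\le C_K\Big(\frac{v_n}{f_0}\Big)^2 .$$
*If $\phi_u$ has no zeros, (1.2) is such a function. Such functions exist for every error distribution, and $K_\psi$ can be made arbitrarily close to $K_h(x-\cdot)$, uniformly on any given compact interval.*

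*(ii) Let $u$ be symmetric with $\phi_u$ free of zeros, let $\phi_K\ge0$, and let $\psi$ be (1.2). If $f_Y$ is bounded away from zero near $x$, then $N_*\ge cnh$ for all small $h$, with $c$ independent of $n$ and $h$.*

Part (i) is uniform over error distributions. The order of its first bound is attained when $u=0$, by Theorem 3 below. When $\phi_u$ has zeros, the existence statement gives no bound on $v_n$. It rests on the analyticity idea used by Meister (2007) for compactly supported densities.

In the next three subsections, the distributions of $X$ and $u$ are fixed and $\psi$ is (1.2).

### 2.1 Ordinary Smooth Case

We use the following conditions.

(O1). $\phi_u$ has no zeros, and $t^\beta\phi_u(t)\to c_u$ as $t\to\infty$, for some $\beta\ge0$ and some complex $c_u\ne0$.

(O2). $\int(1+|t|)^{\beta+1}|\phi_K(t)|\,dt<\infty$ and $\int|t|^{2\beta}|\phi_K(t)|^2dt<\infty$.

(O3). $K$ has order $r$, with $\int|v^rK(v)|\,dv<\infty$ and $\kappa=\int v^rK(v)\,dv$. The density $f_X$ and its first $r$ derivatives are bounded and continuous, and $f_Y(x)>0$.

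(O4). $h\to0$ and $nh\to\infty$.

Compared with Song (2011), the error need not be symmetric, $\phi_u'$ is unrestricted, and (O4) replaces $nh^{2\beta+1}\to\infty$. Condition (O2) asks for one more power of $|t|$, which is used only to verify (A). Define
$$H(v)=\frac1\pi\operatorname{Re}\Big\{\frac1{c_u}\int_0^\infty e^{-itv}t^\beta\phi_K(t)\,dt\Big\},\qquad I_j=\int H^j,$$
$$A=\frac1{f_Y(x)}\Big(\frac{I_4}{2I_2^2}-\frac{I_3^2}{3I_2^3}\Big),\qquad B=\frac{\{\kappa f_X^{(r)}(x)/r!\}^2}{I_2f_Y(x)} .$$
The Cauchy–Schwarz inequality gives $A>0$.

**Theorem 3.** *Under (O1)–(O4), $N$ and $N_*$ are of exact order $nh$, and for fixed $z$,*
$$P\{l(\mu)\le z^2\}=G(z)-\frac{A+o(1)}{nh}z\Phi'(z),\qquad P\{l_B(\mu)\le z^2\}=G(z)+O\{(nh)^{-2}\}.$$
*If also $nh^{2\beta+2r+1}\to0$, both formulas hold for $f_X(x)$ in place of $\mu$, after subtracting $\{B+o(1)\}nh^{2\beta+2r+1}z\Phi'(z)$ from their right-hand sides.*

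Put $p=\beta+r$ and suppose $B>0$. The smallest coverage error of the uncorrected interval for $f_X(x)$ is then of exact order $n^{-p/(p+1)}$, attained at $h\asymp n^{-1/(p+1)}$. The corrected interval achieves $O(n^{-4p/(2p+3)})$ at $h\asymp n^{-3/(2p+3)}$. Accuracy costs width: at these bandwidths, $\sigma/\sqrt n\to0$ only if $r>\beta$ and $r>2\beta$, respectively.

### 2.2 Super Smooth Case

Here the conditions are as follows.

(S1). $u$ is symmetric, $\phi_u$ has no zeros, and $d_0\le\phi_u(t)|t|^{-\beta_0}\exp(|t|^\beta/\gamma)\le d_1$ for large $|t|$, where $\beta,\gamma,d_0,d_1>0$.

(S2). $\phi_K$ is real and vanishes outside $[-1,1]$. For some $d_2>0$ and $q\ge0$, $\phi_K(t)\ge d_2(1-t)^q$ in a left neighbourhood of $1$.

(S3). $f_Y(x)>0$, $h\to0$ and $nh\to\infty$.

Conditions (S1) and (S2) are implied by those of Song (2011). Condition (S3) allows the usual logarithmic bandwidths.

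**Theorem 4.** *Suppose (S1)–(S3) hold.*

*(i) For every $\beta>0$, $N_*\ge cnh$ for large $n$.*

*(ii) If $\beta>1$ and $nh/\log n\to\infty$, then $N\sim n/2$, $\alpha_3\to0$, $\alpha_4\to3/2$ and $a\to3/4$. For any sequence $\theta$,*
$$P\{l(\theta)\le z^2\}=G(z)-\Big\{\tau^2+\frac{3+o(1)}{4n}\Big\}z\Phi'(z)+O(\tau^4+n^{-2}),$$
$$P\{l_B(\theta)\le z^2\}=G(z)-\tau^2z\Phi'(z)+O(\tau^4+n^{-2}).$$

In case (ii), the interval for $\mu$ therefore has parametric coverage accuracy. The limiting Bartlett factor depends on neither the density, the error nor the kernel.

For $f_X(x)$, the bias can be a real obstacle. Suppose (O3) holds with $\kappa f_X^{(r)}(x)\ne0$, and $\sigma/\sqrt n$ stays bounded. The proof of Theorem 4 gives $\sigma^2\ge ch^C\exp(2h^{-\beta}/\gamma)$. Hence $h\ge c(\log n)^{-1/\beta}$ and $\tau^2\ge c(\log n)^{-2r/\beta}$. By Theorem 1, when $\tau\to0$ the coverage error for $f_X(x)$ is at least of this logarithmic order, with or without correction.

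### 2.3 Unknown Error Distribution

Suppose that $m$ copies of $u$, independent of each other and of the $Y_i$, are available. Let $\hat\phi$ be their empirical characteristic function. Replace $\phi_u$ by $\hat\phi$ in (1.2), as in Neumann (1997), and call the resulting ratios $\hat l$ and $\hat l_B$. They may be defined arbitrarily if $\hat\phi$ has a zero in $[-1/h,1/h]$. We assume:

(U1). $\phi_K$ vanishes outside $[-1,1]$, and $E|u|^b<\infty$ for some $b\in(0,1]$.

(U2). $m\min_{|t|\le1/h}|\phi_u(t)|^2/\log(mn)\to\infty$.

The quantities $\sigma$, $a$, $\tau$ and $N$ still refer to (1.2) with the true $\phi_u$. Put
$$\eta_n=\frac n{m\sigma^2}\Big(\int\Big|\frac{\phi_K(ht)\phi_X(t)}{\phi_u(t)}\Big|\,dt\Big)^2 .$$

**Theorem 5.** *Suppose (U1) and (U2) hold, together with either (O1)–(O4) or the conditions of Theorem 4(ii). Then $\eta_n=o(n/m)$ and, for any sequence $\theta$,*
$$P\{\hat l(\theta)\le z^2\}=G(z)-\frac anz\Phi'(z)+o(N^{-1})+O(\tau^2+\eta_n),$$
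$$P\{\hat l_B(\theta)\le z^2\}=G(z)+O(\tau^2+\eta_n+N^{-2}).$$

Under these conditions, the $\chi^2_1$ limit survives when $m\ge cn$ and $\tau\to0$. The Bartlett rate survives when $\tau^2+\eta_n=O(N^{-2})$.

## 3 Normal Theory Based Confidence Interval

The $z$-type interval is $\hat f_n\pm zs_n/\sqrt n$, where $\hat f_n=n^{-1}\sum\psi(Y_i)$ and $s_n^2=n^{-1}\sum\{\psi(Y_i)-\hat f_n\}^2$. Put
$$a_W(z)=\frac{z^2+3}2-\frac{(\alpha_4-3)(z^2-3)}6+\frac{\alpha_3^2(z^4+2z^2-3)}9 .$$

**Theorem 6.** *Under the conditions of Theorem 1,*
$$\Big|P\{\sqrt n|\hat f_n-\theta|\le zs_n\}-G(z)+\Big\{\tau^2-\frac{2\alpha_3\tau z^2}{3\sqrt n}+\frac{a_W(z)}n\Big\}z\Phi'(z)\Big|\le C\mathcal R .$$

The cross term between bias and skewness can have either sign, and it is absent from (2.1). The same contrast occurs without measurement error; see Chen (1996) and Ma and Yu (2020).

## 4 Examples

The first two examples are the simulation designs of Song (2011). The numbers below are limits computed from the theorems, not simulation results.

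**Example 1 (Double exponential error).** Let $\phi_u(t)=2/(2+t^2)$ and let $K$ be the standard normal density. Then $H(v)=(1-v^2)\Phi'(v)/2$, and Gaussian integrals give
$$Af_Y(x)=\frac{17}{32\sqrt{2\pi}}-\frac{2048}{19683\sqrt\pi}\approx0.153 .$$
At level $0.95$, the leading coverage error of the $z$-type interval for $\mu$ is about $2.1$ times that of the empirical likelihood interval. For standard normal $X$, $x=0$ and $h=n^{-1/7}$, the error for $f_X(0)$ is dominated by bias and has exact order $n^{-2/7}$.

**Example 2 (Normal error).** Let $u$ be standard normal and $\phi_K(t)=(1-t^2)_+^3$. For the bandwidths of Theorem 4(ii), $a_W(z)\to3(1+z^2)/4$. The coverage error of the $z$-type interval for $\mu$ is thus asymptotically $1+z^2$ times that of the empirical likelihood interval. At level $0.95$, this factor is $4.84$.

**Example 3 (Uniform error).** Let $u$ be uniform on $[-1,1]$, so that $\phi_u$ has zeros. Take $K$ twice continuously differentiable with support in $[-1,1]$, and let $h<1/2$. Put $g(y)=K_h(x-y)$. Following the inversion formula of Groeneboom and Jongbloed (2003), set
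$$\psi(y)=-2\sum_{j\ge0}g'(y+1+2j).$$
Telescoping gives $K_\psi=g$. The summands have disjoint supports, so (A) holds with $L$ independent of $h$, and $\psi$ oscillates by at least $M$ on $[x-1-h,x-1+h]$. The density $f_Y$ is continuous, with $f_Y(x-1)=P(x-2\le X\le x)/2$. If this is positive, then $N_*\ge cnh$ for small $h$. The coverage errors for $K_h*f_X(x)$ are then $O\{(nh)^{-1}\}$ and $O\{(nh)^{-2}\}$.

## 5 Proofs of Main Results

The plan is that of Bhattacharya and Ghosh (1978) and DiCiccio, Hall and Romano (1991): expand the signed root, then use parity. The work lies in making each step uniform.

Put $Z_i=\psi(Y_i)-\mu$, and let $Z$ be a generic copy. Call a continuously differentiable function $F$ on $\mathbb R$ *$s$-regular* if $s\le F'\le2s$. Define
$$\Gamma=n\inf\big\{1-|Ee^{iF(Z)}|:\ F\text{ is }s\text{-regular for some }s\ge1/(4M)\big\}.$$

**Lemma 5.1.** *Under (A), $cN_*/L\le\Gamma\le N/32$ with $c$ absolute. If $N_*>0$, the law of $Z$ has a nonzero absolutely continuous part.*

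**Proof:** The upper bound follows by taking $F(v)=v/(4M)$.

For the lower bound, fix an $s$-regular $F$ with $s\ge1/(4M)$, and absorb the shift by $\mu$ into $F$. Let $g$ be a translate of $\psi$, let $I$ be a compact interval, and put $\Delta=\operatorname{osc}_Ig\le2M$. For real $\vartheta$, set
$$\mathcal Q=\int_I\big[1-\cos\{F(g(y))-\vartheta\}\big]\,dy .$$
The derivative of $F\circ g$ is at most $2sLM/h$ in modulus, and its range contains an interval of length $s\Delta$. The integral of $1-\cos$ over an interval of length $d$ is at least $d-2|\sin(d/2)|\ge cd\min(1,d^2)$. A change of variables therefore gives
$$\mathcal Q\ge\frac{ch\Delta}{LM}\min(1,s^2\Delta^2)\ge\frac{ch}L\Big(\frac\Delta M\Big)^3 . \tag{5.1}$$

If $I$ has length $2h$ and $\bar g$ is the average of $g$ over $I$, we also have
$$\mathcal Q\ge\frac c{LM^2}\int_I(g-\bar g)^2 . \tag{5.2}$$
For $s\Delta\ge1/2$, this follows from the first inequality in (5.1), because $\int_I(g-\bar g)^2\le2h\Delta^2\le4hM\Delta$. For $s\Delta<1/2$, the values $v=F(g(y))$ and $v'=F(g(y'))$ differ by less than $1$. Hence
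$$\tfrac13s^2\{g(y)-g(y')\}^2\le1-\cos(v-v')\le2\{1-\cos(v-\vartheta)\}+2\{1-\cos(v'-\vartheta)\},$$
and integration over $I\times I$ gives (5.2).

Now use
$$1-|Ee^{iF(\psi(Y))}|=\min_\vartheta E\big[1-\cos\{F(\psi(Y))-\vartheta\}\big].$$
Restricting $Y$ to $I$ and applying (5.1) gives $\Gamma\ge cN_2/L$. Alternatively, condition on $u$, restrict $X$ to $J$, and apply (5.2) to $g=\psi(\cdot+u)$. By Jensen's inequality,
$$E\int_J(g-\bar g)^2\ge\int_J(K_\psi-\bar K_\psi)^2 .$$
This gives $\Gamma\ge cN_1/L$.

If $N_1>0$ or $N_2>0$, then $P\{\psi'(Y)\ne0\}>0$. Since $Y$ has a density and $\psi$ is a local diffeomorphism where $\psi'\ne0$, the last assertion follows. □

For a number $\epsilon\ge2N^{-1/2}$, put $V_i=Z_i/(\epsilon\sigma\sqrt n)$, so that $|V_i|\le1$. Define
$$\rho=EV^2=\frac1{n\epsilon^2}\le1,\qquad b_j=\frac{EV^j}\rho,\qquad S_j=\epsilon\sum_{i=1}^n(V_i^j-EV^j).$$
Then $b_1=0$, $b_2=1$, $|b_j|\le1$ and $\operatorname{Var}S_j\le1$. Also $\epsilon b_3=\alpha_3/\sqrt n$ and $\epsilon^2b_4=\alpha_4/n$.

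Write $S=(S_1,\dots,S_6)$, $T=S_1+\tau$ and $\mathcal E=\{|S|\le\epsilon^{-1/10}\}$. Let $U$ be any one of
$$U_E=\operatorname{sgn}(T)\,l(\theta)^{1/2},\qquad U_B=\operatorname{sgn}(T)\,l_B(\theta)^{1/2},\qquad U_W=\sqrt n(\hat f_n-\theta)/s_n .$$

**Lemma 5.2.** *Let $|\tau|\le\tau_0$, and let $\epsilon$ be small, depending only on $\tau_0$. On $\mathcal E$,*
$$U=T+D(S)+O(\epsilon^4),\qquad D(S)=\sum_{j=1}^4\epsilon^jR_j(S,\tau),$$
*with a constant depending only on $\tau_0$. Each $R_j$ is a polynomial of degree at most $j+1$, and $R_j(-S,-\tau)=(-1)^{j+1}R_j(S,\tau)$. Its coefficients depend only on the law of $V$ and are bounded by an absolute constant. Moreover,*
$$R_1=-\tfrac12TS_2+\tfrac13b_3T^2\ \text{ for }U_E\text{ and }U_B,\qquad R_1=-\tfrac12TS_2\ \text{ for }U_W .$$
*Passing from $U_E$ to $U_B$ subtracts $\frac12(b_4/2-b_3^2/3)T$ from $R_2$.*

**Proof:** For real $y$, the binomial theorem gives
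$$q_j(y):=\epsilon^2\sum_i(V_i+\rho y)^j=\rho^{j-1}y^j+\sum_{k=1}^j\binom jk(\rho y)^{j-k}(b_k+\epsilon S_k). \tag{5.3}$$
The values $\psi(Y_i)-\theta$ are proportional to $V_i'=V_i+\rho\epsilon\tau$, and $|V_i'|\le2$. Write $q_j=q_j(\epsilon\tau)$. Then $q_1=\epsilon T$, and $|q_j|\le2^{j-2}q_2$ for $j\ge2$. On $\mathcal E$, both $q_1$ and $q_2-1$ are $O(\epsilon^{9/10})$.

By Lagrange duality, $l(\theta)=2\sup_\lambda\sum\log(1+\lambda V_i')$. If $T=0$, then $l(\theta)=0$. Otherwise put $\lambda=q_1v$. For $0\le v\le2$,
$$\sum_i\log(1+\lambda V_i')=T^2\Big\{v+\sum_{j\ge2}(-1)^{j-1}q_1^{j-2}q_j\frac{v^j}j\Big\}.$$
The expression in braces is $v-v^2/2+O(\epsilon^{9/10})$. By concavity, the supremum is attained at some $v\in(0,2)$.

The terms with $j\ge7$ contribute $O(|q_1|^5)$ to the braces. The remaining polynomial is a small perturbation of $v-v^2/2$. By the implicit function theorem, its maximum over $[0,2]$ is a smooth function of its coefficients. Hence
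$$U_E=T\{\Lambda(q_1,\dots,q_6)+O(|q_1|^5)\},\qquad \Lambda=q_2^{-1/2}\Big(1+\frac{q_1q_3}{3q_2^2}\Big)+O(q_1^2),$$
where $\Lambda$ is a fixed smooth function on a neighbourhood of $\{0\}\times\{1\}\times[-1,1]^4$.

The sample mean of the $V_i$ is $\rho\epsilon S_1$. With $\bar q_j=q_j(-\epsilon S_1)$, we therefore have
$$\frac{\hat a}n=\epsilon^2\Big(\frac{\bar q_4}{2\bar q_2^2}-\frac{\bar q_3^2}{3\bar q_2^3}\Big),\qquad U_B=\frac{U_E}{(1+\hat a/n)^{1/2}},\qquad U_W=\frac T{\bar q_2^{1/2}} .$$
By (5.3), each $U$ is, up to $O(\epsilon^5|T|^6)$, the product of $T$ and a smooth function of $(\epsilon S,\epsilon\tau,\epsilon^2)$. This function equals $1$ at the origin, and its derivatives are bounded uniformly in the parameters $\rho,b_3,\dots,b_6$.

Taylor expansion in $\epsilon$ gives the polynomials $R_j$, their parity and the stated formulas. The remainder is $O\{\epsilon^5(1+|S|)^6\}$, which is $O(\epsilon^4)$ on $\mathcal E$. □

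**Lemma 5.3.** *Suppose $|\tau|\le1$ and $\max(2N^{-1/2},e^{-\Gamma/30})\le\epsilon\le\epsilon_0$, where $\epsilon_0$ is a small absolute constant. Then, uniformly in $y$ and with an absolute constant,*
$$P(U-\tau\le y)=\Phi(y)+\Phi'(y)\sum_{j=1}^3\epsilon^jp_j(y,\tau)+O(\epsilon^4). \tag{5.4}$$
*The polynomials $p_j$ depend only on the law of $V$ and on the choice of $U$. Their degrees and coefficients are bounded, and $p_j(-y,-\tau)=(-1)^{j+1}p_j(y,\tau)$. If $\xi$ is centred Gaussian with the covariance matrix of $S$, then*
$$p_1(y,\tau)=-\tfrac16b_3(y^2-1)-E\{R_1(\xi,\tau)\mid\xi_1=y\}, \tag{5.5}$$
*and $R_2$ enters $p_2$ only through the term $-E\{R_2(\xi,\tau)\mid\xi_1=y\}$.*

**Proof:** *Step 1: the characteristic function of $S$.* We have
$$\chi(\omega):=Ee^{i\omega\cdot S}=\exp\{\epsilon^{-2}\Psi(\epsilon\omega)\},\qquad \Psi(w)=\rho^{-1}\log E\exp\Big\{i\sum_{j=1}^6w_j(V^j-EV^j)\Big\}.$$
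On a complex ball of small absolute radius, the last expectation is $1+O(\rho|w|^2)$. So $\Psi$ is analytic there, and $|\Psi(w)|\le C|w|^2$. Its homogeneous Taylor terms $\Psi_k$, $k\ge2$, are real polynomials in $iw$ with bounded coefficients. Also $\Psi_2(te_1)=-t^2/2$, where $e_1$ is the first unit vector.

Taking $\omega=\pm ie_j$ shows that $Ee^{|S_j|}\le C$. Thus every moment of $S$ is bounded, and $P(\mathcal E^c)=O(\epsilon^5)$. By Lemma 5.2, it suffices to prove (5.4) with $S_1+D(S)$ in place of $U-\tau$. Let $\chi_*$ be the characteristic function of this variable.

*Step 2: the range $|t|\le\epsilon^{-1/4}$.* Since $E|D(S)|^6=O(\epsilon^6)$,
$$\chi_*(t)=\sum_{k=0}^5\frac{(it)^k}{k!}E\{e^{itS_1}D(S)^k\}+O(\epsilon^6t^6).$$
Each expectation is a linear combination of derivatives of $\chi$ at $te_1$. On the complex polydisc of radius $1$ about $te_1$, we have $\epsilon|\omega|^3\le C$ and $\operatorname{Re}\Psi_2(\omega)\le C-t^2/3$. Hence, on this polydisc,
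$$\chi(\omega)=e^{\Psi_2(\omega)}\Big\{1+\sum_{j=1}^3\epsilon^jP_j(i\omega)\Big\}+O\{\epsilon^4(1+|t|)^{12}e^{-t^2/3}\},$$
where $P_j$ is a real polynomial of the same parity as $j$. Cauchy's estimates allow us to differentiate this expansion at $te_1$. Collecting powers of $\epsilon$ gives
$$\chi_*(t)=e^{-t^2/2}\Big\{1+\sum_{j=1}^3\epsilon^j\tilde p_j(it,\tau)\Big\}+O\{\epsilon^4|t|(1+|t|)^Ce^{-t^2/3}+\epsilon^6t^6\}. \tag{5.6}$$
The factor $|t|$ in the error comes from $(it)^k$ when $k\ge1$. When $k=0$, it arises because the error vanishes at $t=0$ and its derivative obeys the same bound.

The $\tilde p_j$ are real polynomials that vanish at $t=0$. The coefficient of $\epsilon^\nu$ in $D^k$ has parity $\nu+k$ in $(S,\tau)$. Together with the parity of the $P_j$, this gives $\tilde p_j(-it,-\tau)=(-1)^j\tilde p_j(it,\tau)$.

Define the $p_j$ by Fourier inversion of the main term of (5.6). They have the stated parity. The third cumulant of $S_1$ is $\epsilon b_3$, and the term $it\,E\{e^{it\xi_1}R_j(\xi,\tau)\}$ inverts to $-\Phi'(y)E\{R_j(\xi,\tau)\mid\xi_1=y\}$. This proves (5.5) and the assertion about $R_2$.

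*Step 3: the range $\epsilon^{-1/4}\le|t|\le\epsilon^{-4}$.* We show that $\chi_*(t)=O(\epsilon^5)$. By conjugation, we may take $t>0$.

Fix a smooth function $\zeta:\mathbb R^6\to[0,1]$ that equals $1$ on the unit ball and vanishes outside the ball of radius $2$. Put $W(v)=\zeta(\epsilon^{1/10}v)e^{itD(v)}$ and $\hat W(\omega)=\int e^{-i\omega\cdot v}W(v)\,dv$. By Fourier inversion,
$$\chi_*(t)=E\{e^{itS_1}W(S)\}+O(\epsilon^5)=(2\pi)^{-6}\int\hat W(\omega)\chi(te_1+\omega)\,d\omega+O(\epsilon^5).$$
On the support of $W$, all derivatives of $D$ of positive order are $O(\epsilon^{1/2})$. The derivatives of $W$ of order $k$ are therefore $O(\omega_0^k)$, where $\omega_0=1+t\epsilon^{1/2}$. Integration by parts gives, for every $k$,
$$|\hat W(\omega)|\le C_k\epsilon^{-1}(1+|\omega|/\omega_0)^{-k}.$$
Here $\omega_0\le2\epsilon^{-7/2}$ and $\omega_0/t\le2\epsilon^{1/4}$. Taking $k$ large, we obtain
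$$\int|\hat W|=O(\epsilon^{-22}),\qquad \int_{|\omega|>t/50}|\hat W|=O(\epsilon^5). \tag{5.7}$$

Now let $|\omega|\le t/50$. The derivative of the polynomial $tv+\sum_j\omega_jv^j$ lies in $[0.8t,1.2t]$ for $|v|\le1$. Rescale this polynomial and extend it linearly. This gives $|\chi(te_1+\omega)|=|Ee^{iF(Z)}|^n$, where $F$ is $s$-regular with $s=0.8t/(\sigma\sqrt n)$.

If $s\ge1/(4M)$, it follows that $|\chi(te_1+\omega)|\le e^{-\Gamma}\le\epsilon^{30}$. If $s<1/(4M)$, then $|F(Z_1)-F(Z_2)|\le1$, and so
$$1-|Ee^{iF(Z)}|^2=E[1-\cos\{F(Z_1)-F(Z_2)\}]\ge\tfrac23s^2\sigma^2 .$$
In that case $|\chi(te_1+\omega)|\le e^{-t^2/5}=O(\epsilon^{30})$. Together with (5.7), these bounds prove the claim.

*Step 4: inversion.* Apply Esseen's smoothing inequality (Petrov, 1975, Chapter V) with cutoff $\epsilon^{-4}$. After division by $|t|$, the error in (5.6) integrates to $O(\epsilon^4)$ over the range of Step 2. Over the range of Step 3, both $\chi_*$ and the main term of (5.6) are $O(\epsilon^5)$, and they contribute $O\{\epsilon^5\log(1/\epsilon)\}$. This proves (5.4). □

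**Proof of Theorems 1 and 6:** Lemma 5.1 gives $N\ge cN_*$. Take $\epsilon=\max(2N^{-1/2},e^{-\Gamma/30})$, so that $\epsilon^4\le16N^{-2}+e^{-cN_*}$.

The left-hand sides of the three inequalities are at most $1+C(\tau^2+\epsilon^2)$. The inequalities are therefore trivial if $|\tau|>1$ or $\epsilon>\epsilon_0$. Otherwise Lemma 5.3 applies. Put $g_j(\tau)=\Phi'(z-\tau)p_j(z-\tau,\tau)$. By parity,
$$P(|U|\le z)=\Phi(z-\tau)-\Phi(-z-\tau)+\sum_{j=1}^3\epsilon^j\{g_j(\tau)+(-1)^jg_j(-\tau)\}+O(\epsilon^4).$$
The derivatives of the $g_j$ are bounded uniformly in $z$. Taylor expansion in $\tau$ gives
$$P(|U|\le z)=G(z)-\tau^2z\Phi'(z)+2\epsilon\tau g_1'(0)+2\epsilon^2g_2(0)+O(\tau^4+\epsilon^4). \tag{5.8}$$

We first compute $g_1'(0)$. Since $E(\xi_2\mid\xi_1=y)=b_3y$, formula (5.5) yields
$$g_1(\tau)=\tfrac16b_3\Phi'(z-\tau)(1-z\tau-\tau^2)\quad\text{for }U_E\text{ and }U_B,$$
$$g_1(\tau)=\tfrac16b_3\Phi'(z-\tau)(2z^2+1-z\tau-\tau^2)\quad\text{for }U_W .$$
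Hence $g_1'(0)=0$ for $U_E$ and $U_B$. For $U_W$, we get $2\epsilon\tau g_1'(0)=2\alpha_3\tau z^3\Phi'(z)/(3\sqrt n)$.

To identify $g_2(0)$, we use two classical results. Consider samples of size $n'\to\infty$ from a *fixed* bounded law with a nonzero absolutely continuous part. Cramér's condition then holds for the vector of powers of an observation (Bhattacharya and Ghosh, 1978). At the true mean,
$$P(|U_E|\le z)=G(z)-\frac a{n'}z\Phi'(z)+o(1/n'),\qquad P(|U_W|\le z)=G(z)-\frac{a_W(z)}{n'}z\Phi'(z)+o(1/n'). \tag{5.9}$$
The first formula is due to DiCiccio, Hall and Romano (1991); see also Liu and Chen (2010, Section 2.2). The second is in Hall (1992, Section 2.6).

By Lemma 5.1, (5.9) applies to the law of $Z$. Hold this law and $M$ fixed, and replace $(n,\epsilon)$ by $(n',\epsilon\sqrt{n/n'})$. The law of $V$ does not change, so neither does $g_2(0)$. Both $N$ and $\Gamma$ are multiplied by $n'/n$, so Lemma 5.3 applies for all large $n'$. Comparing (5.8) at $\tau=0$ with (5.9) gives the exact identities
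$$2\epsilon^2g_2(0)=-\frac anz\Phi'(z)\ \text{ for }U_E,\qquad 2\epsilon^2g_2(0)=-\frac{a_W(z)}nz\Phi'(z)\ \text{ for }U_W .$$

Finally, by Lemmas 5.2 and 5.3, passing from $U_E$ to $U_B$ increases $2\epsilon^2g_2(0)$ by
$$\epsilon^2(b_4/2-b_3^2/3)z\Phi'(z)=(a/n)z\Phi'(z).$$
So $g_2(0)=0$ for $U_B$. Substitution in (5.8) proves both theorems. □

**Proof of Corollary 2.1:** Take $\epsilon=2N^{-1/2}$. Lemma 5.2 uses only the boundedness of $\psi$. Chebyshev's inequality gives $P(\mathcal E)\to1$ and $D(S)=o_p(1)$ for bounded $\tau$, and Lindeberg's theorem shows that $S_1$ is asymptotically standard normal. If $\tau\to\tau_0$ along a subsequence, $l(\theta)$ therefore converges in distribution to $(\xi_1+\tau_0)^2$. This is $\chi_1^2$ if and only if $\tau_0=0$.

Suppose instead that $\tau\to\infty$ along a subsequence. Let $\theta'$ correspond to a fixed $\tau_0>0$. With probability tending to $\Phi(\tau_0)$, the point $\theta'$ lies between $\theta$ and $\hat f_n$. Then $l(\theta)\ge l(\theta')$, because $l$ is convex and vanishes at $\hat f_n$. Letting $\tau_0\to\infty$ shows that $l(\theta)\to\infty$ in probability. The case $\tau\to-\infty$ is symmetric. □

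**Proof of Theorem 2:** (i) The kernel is analytic and integrable, so it is not constant on $[-1,1]$. Let $s_K>0$ be its distance from the constants in $L^2[-1,1]$, and take $\delta_K=s_K/3$. The triangle inequality gives
$$\int_J(K_\psi-\bar K_\psi)^2\ge\frac{s_K^2}{4h}.$$
Cauchy–Schwarz and Plancherel give $M^2\le(\pi h)^{-1}\int\psi^2$. Thus $N_1\ge\pi s_K^2f_0/(4v_n)$, and Theorem 1 applies with $L=1$ and $\tau=0$.

For existence, choose $t_0\in(0,1/h]$ so that $\phi_u$ has no zero on $[-t_0,t_0]$. Dividing Fourier transforms shows that every real square integrable function with spectrum in $[-t_0,t_0]$ is $K_\psi$ for some $\psi$ of the same kind. These functions are dense among the continuous functions on any compact interval. Indeed, a finite signed measure on that interval which annihilates them has an entire Fourier transform vanishing on $[-t_0,t_0]$, and so is zero.

(ii) Here $0<\phi_u\le1$, so $M=\psi(x)\ge K(0)/h>0$. Choose $I=[x-\delta,x+\delta]$ with $\inf_If_Y>0$. The average of $\psi$ over $I$ is
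$$\frac1{2\pi}\int\frac{\sin\delta t}{\delta t}\,\frac{\phi_K(ht)}{\phi_u(t)}\,dt . \tag{5.10}$$
The range $|t|\le2/\delta$ contributes $O(1)$, and the rest contributes at most $M/2$. Hence $\operatorname{osc}_I\psi\ge M/4$ for small $h$, and $N_2\ge cnh$. □

**Proof of Theorem 3:** Put $H_h(v)=h^{\beta+1}\psi(x-hv)$. By (O1), $|h^\beta/\phi_u(t/h)|\le C(1+|t|)^\beta$ for $h\le1$. Dominated convergence and (O2) show that $H_h\to H$ uniformly and in $L^2$, and that $H_h'$ is uniformly bounded. The limit $H$ is not identically zero, and it vanishes at infinity.

It follows that $M\asymp h^{-\beta-1}$, that (A) holds with bounded $L$, and that $\psi$ eventually oscillates by at least $M/2$ on any fixed neighbourhood of $x$. Since $f_Y$ is continuous and positive at $x$, we get $N_2\ge cnh$.

For $j=2,3,4$, we have $H_h^j\to H^j$ in $L^1$. As $f_Y$ is bounded and continuous,
$$E\psi(Y)^j=h^{1-j(\beta+1)}\{I_jf_Y(x)+o(1)\}.$$
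Because $\mu=O(1)$, the central moments satisfy the same formula. Hence $\sigma^2\sim I_2f_Y(x)h^{-2\beta-1}$, $a\sim A/h$ and $N\asymp nh$. The bound $N\ge cN_*$ then gives $N_*\asymp nh$.

By (O3) and Taylor's formula,
$$\mu-f_X(x)=(-1)^r\kappa f_X^{(r)}(x)h^r/r!+o(h^r).$$
So $\tau^2=\{B+o(1)\}nh^{2\beta+2r+1}$ at $\theta=f_X(x)$. Theorem 1 completes the proof. □

**Proof of Theorem 4:** Put $w(t)=\phi_K(t)/\phi_u(t/h)$, so that
$$\psi(y)=\frac1{\pi h}\int_0^1\cos\{t(y-x)/h\}\,w(t)\,dt .$$
Integrating over $[1-2h^\beta,1-h^\beta]$ and using (S1) and (S2) gives
$$\int_0^1|w|\ge ch^C\exp(h^{-\beta}/\gamma).$$
For $0\le t\le1-d$, the inequality $(1-d)^\beta\le1-\min(\beta,1)d$ gives
$$|w(t)|\le Ch^{-C}\exp(h^{-\beta}/\gamma-cdh^{-\beta}).$$
Take $d$ to be a large multiple of $h^\beta\log(1/h)$. Then $\int_0^{1-d}|w|=o(\int_0^1|w|)$, and $w\ge0$ on $[1-d,1]$ for small $h$. Consequently,
$$M\sim\psi(x)\sim(\pi h)^{-1}\int_0^1|w|,$$
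and the average (5.10) is $o(M)$. The density $f_Y$ is continuous because $\phi_u$ is integrable. Thus $N_2\ge cnh$, which proves (i). It also gives $\sigma^2=NM^2/n\ge chM^2$, the bound used in Section 2.2.

If $\beta>1$, then $d/h\to0$. Hence $\psi(y)/M-\cos\{(y-x)/h\}\to0$ boundedly for every $y$; this cosine approximation is due to van Es and Uh (2005). Since $Y$ has a density, the Riemann–Lebesgue lemma shows that the first four moments of $\psi(Y)/M$ tend to $0$, $1/2$, $0$ and $3/8$. This gives the limits in (ii). Finally $e^{-cN_*}=O(n^{-2})$, and Theorem 1 applies. □

**Proof of Theorem 5:** The inequality $|e^{iv}-1|\le2|v|^b$ and Markov's inequality show that, outside an event of probability $O(n^{-2})$,
$$|(\hat\phi-\phi_u)(t)-(\hat\phi-\phi_u)(t')|\le Cn^2|t-t'|^b\quad\text{for all }t,t'.$$
Apply Hoeffding's inequality on a grid of $[-1/h,1/h]$ with spacing $(n^2m)^{-1/b}$. The size of the grid is polynomial in $mn$. So there is an event $\Omega$, determined by the error sample, with $P(\Omega^c)=O(n^{-2})$, on which
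$$\sup_{|t|\le1/h}|\hat\phi(t)-\phi_u(t)|\le C\{\log(mn)/m\}^{1/2}.$$
By (U2), $\phi_u/\hat\phi\to1$ uniformly on $[-1/h,1/h]$ and on $\Omega$.

Let $\hat\psi$ be the estimated version of (1.2). In both cases of the theorem, $\int|\phi_K(ht)/\phi_u(t)|\,dt=O(M)$. In the ordinary smooth case, $f_Y$ is bounded and $\int\psi^2=O(\sigma^2)$. In the super smooth case, $M\asymp\sigma$. Hence, uniformly on $\Omega$,
$$\sup|\hat\psi-\psi|=o(M),\qquad \int(\hat\psi-\psi)^2f_Y=o(\sigma^2).$$

Condition on the error sample, and mark quantities computed from $\hat\psi$ with a prime. The last display gives
$$M'\sim M,\qquad \sigma'\sim\sigma,\qquad \alpha_3'=\alpha_3+o(M/\sigma),\qquad \alpha_4'=\alpha_4+o(M^2/\sigma^2).$$
It also preserves the oscillation bounds in the proofs of Theorems 3 and 4. Therefore $N'\sim N$, $N_*'\ge cnh$ and $a'/n=a/n+o(N^{-1})$. Condition (A) holds for $\hat\psi$ with $L=1$.

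By Theorem 1, the conditional coverage errors on $\Omega$ are
$$-\frac{a'}nz\Phi'(z)+O(\tau'^2+N^{-2})\quad\text{and}\quad O(\tau'^2+N^{-2}).$$
When $|\tau'|>1$, these bounds are trivial. Next, on $\Omega$,
$$|\mu'-\mu|\le\frac1\pi\int\Big|\frac{\phi_K(ht)\phi_X(t)}{\phi_u(t)}\Big|\,|\hat\phi(t)-\phi_u(t)|\,dt .$$
Since $E|\hat\phi(t)-\phi_u(t)|^2\le1/m$, Minkowski's inequality gives $E(\tau'^21_\Omega)\le C(\tau^2+\eta_n)$. Taking expectations and using $N\le n$ proves both expansions.

It remains to show that the integral in $\eta_n$ is $o(\sigma)$. Its part over $|t|\le t_1$ is $O(1)$ for fixed $t_1$, while $\sigma\to\infty$. In the ordinary smooth case, the rest is at most $C\sigma(\int_{|t|>t_1}|\phi_X|^2)^{1/2}$, and $\phi_X\in L^2$ because $f_X$ is bounded. In the super smooth case, the rest is at most $C\sigma\sup_{|t|>t_1}|\phi_X(t)|$. Letting $t_1\to\infty$ completes the proof. □
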